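# Sharp bounds for Chatterjee's rank correlation and its dependence functions given the diagonal mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value $\phi(0)$ of Limbach's dependence function is the probability that a response coincides with its conditionally independent copy. We ask how much dependence, in the sense of Chatterjee's $\xi$, such ties enforce. We prove that
$$\phi(0)\le \xi+\frac{8}{3(4+\pi)}\qquad\text{and}\qquad \phi(0)\le\sqrt{2\xi},$$
and that both constants are optimal. For $\phi(0)\ge\pi/(\pi+2)$ we find, in closed form, the least possible $\xi$, the unique Markov product attaining it, and the least possible value of the dependence function $\kappa$ at every argument. Below this threshold the formula for $\xi$ fails. There we enclose the minimum between explicit curves that differ by less than $2.3\%$, and obtain it to any accuracy from finite convex programs. We also show that the exact lower envelope of $\phi(t)$ is $\max\{\phi(0),t\}$.

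## 1 Introduction

A coefficient of dependence is easier to interpret once one knows which features of a distribution it controls. For Chatterjee's rank correlation [1, 2, 3] the extreme values are understood: $\xi=0$ means that the response $Y$ is independent of the predictor vector $\mathbf X$, and $\xi=1$ means that $Y$ is a function of $\mathbf X$. Intermediate values are harder to read.

Much recent work therefore compares $\xi$ with other quantities. Attainable regions have been studied for Spearman's rho [4], Spearman's footrule [5] and Blomqvist's beta [6], and within lower semilinear copulas [7]. A second line of work describes directed dependence through the Markov product [8, 9, 10].

We assume throughout that $F_Y$ is continuous. Let $Y'$ be a conditionally independent copy of $Y$ given $\mathbf X$, and put
$$V=F_Y(Y),\qquad V'=F_Y(Y'),\qquad Z=|V-V'|.$$
We call the law of $(V,V')$ the Markov product. Limbach [10] introduced the dependence functions
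$$\phi(t)=\mathbb P(Z\le t),\qquad \kappa(t)=1-3\int_0^t(1-\phi(s))\,ds=1-3\,\mathbb E\min\{Z,t\},\qquad t\in[0,1].$$
They refine Chatterjee's coefficient, since by [10, Theorem 1.1]
$$\xi=\kappa(1)=1-3\,\mathbb EZ. \tag{1}$$

The *diagonal mass* $\phi(0)=\mathbb P(V=V')$ is proposed in [10] as a complement to $\xi$, because it detects atoms of the conditional distributions. That paper is motivated by three copulas which all have $\xi=1/4$ and whose diagonal masses are $0$, $1/5$ and $1/2$. How far can this go? More generally, how small can $\xi$, $\kappa$ and $\phi$ be when the diagonal mass is prescribed?

Define
$$m(p)=\inf\{\xi:\phi(0)=p\},\qquad g(p)=1-3(1-p)+\frac{3(4+\pi)}8(1-p)^2,\qquad p_0=\frac{\pi}{\pi+2}\approx0.611,$$
where the infimum runs over all $(Y,\mathbf X)$.

**Theorem 1.1.**

(i) *The function $m$ is convex and strictly increasing. The attainable pairs $(\phi(0),\xi)$ form the set*
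$$\{(p,z):0\le p<1,\ m(p)\le z<1\}\cup\{(1,1)\}.$$

(ii) *For $p\ge p_0$ we have $m(p)=g(p)$, and exactly one Markov product attains this value.*

(iii) *For every $p<p_0$ we have $m(p)<g(p)$.*

(iv) *Every $(Y,\mathbf X)$ satisfies*
$$\phi(0)\le\xi+\frac8{3(4+\pi)}\qquad\text{and}\qquad\phi(0)\le\sqrt{2\xi}.$$
*The first bound is attained, and the constant $2$ in the second cannot be lowered.*

The proof is completed in the appendix. Since $g(p_0)\approx0.2383$, part (ii) gives the exact range of $\phi(0)$ for every $\xi$ above this level. The extremal dependence structure has two curved branches whose weights vary with the predictor. The number $\pi$ enters as the area of a disc.

Two recent papers are closest to ours. Drnovšek, Kokol Bukovšek and Stopar [11] obtain sharp bounds for the diagonal section $\mathbb P(V\le v,V'\le v)$ of a Markov product, given its value at one point. That constraint concerns the distribution function, whereas ours concerns the mass on the diagonal. Like them, we use the positive semidefiniteness of Markov products. Ansari and Rockel [12] determine the possible first two moments of $Z$ for arbitrary couplings of two uniform variables, and deduce bounds for $\xi$. We share their method of a dual potential and its contact set.

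Arbitrary couplings say little about our question, however. For them, $\mathbb P(Z=0)=p$ yields only $1-3\,\mathbb EZ\ge(3p^2-1)/2$, which is void for $p\le1/\sqrt3$. To our knowledge, the joint range of $\phi(0)$ and $\xi$ has not been studied beyond the extreme cases and parametric examples in [10].

Section 2 contains the exact bounds for $\phi$ and $\kappa$. Section 3 treats $m$ below $p_0$, where we have no closed formula, and Section 4 returns to the examples of [10].

## 2 Lower bounds for the dependence functions $\phi$ and $\kappa$

By a *model* we mean a random probability measure $\mu$ on $[0,1]$ whose mean $\mathbb E\mu$ is Lebesgue measure. Every $(Y,\mathbf X)$ gives the model $\mu=\mathbb P^{V\mid\mathbf X}$, and its Markov product is $\mathbb E[\mu\otimes\mu]$. Conversely, every model can be realized as a Borel function of one uniform variable, because the probability measures on $[0,1]$ form a Polish space. Hence every model comes from a bivariate copula, and the dimension of $\mathbf X$ plays no role.

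To *mix* two models, choose one of them by a coin toss whose outcome is part of the predictor. The quantities $\phi$, $\kappa$ and $\xi$ are affine under mixing. Hence $m$ is convex. As $m\ge0=m(0)$, it is also non-decreasing.

### 2.1 Bounds for $\phi$

For $h\in(0,1]$, let $N_h(v)$ be the number of points of $v+h\mathbb Z$ in $[0,1]$. The *lattice model* $L_h$ is given by the predictor $X=V\bmod h$. This predictor has density $N_h$ on $[0,h)$, and given $X$, the variable $V$ is uniform on $N_h(X)$ points with spacing $h$. Thus $Z$ is a multiple of $h$, and
$$\phi(0)=\mathbb E\frac1{N_h(V)}=\int_0^h\frac{N_h(x)}{N_h(x)}\,dx=h. \tag{2}$$

Independence gives $\phi(t)=2t-t^2$, so the lattice models show that it does not minimize $\phi$. The next theorem shows that they are extremal themselves. The proof uses the weight-shifting argument of Motzkin and Straus [13]. For related inequalities without a marginal constraint, see [14].

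**Theorem 2.1.** *Every model satisfies $\mathbb P(Z<t)\ge t$ for all $t\in(0,1]$. Equality holds for $L_t$.*

*Proof.* Fix $v_1,\dots,v_n\in[0,1]$. For probability vectors $w$, put
$$H(w)=\sum_{i,j}w_iw_j\mathbf 1_{\{|v_i-v_j|<t\}}-\sum_i\frac{w_i}{N_t(v_i)}.$$
We first show that $H\ge0$. Take a minimizer with the least number $k$ of positive coordinates. If two of these coordinates satisfied $|v_i-v_j|<t$, then $H$ would be affine in the direction $e_i-e_j$. One of the two weights could then be moved onto the other without increasing $H$, contradicting the choice of $k$.

So the $k$ points are at mutual distances at least $t$. If one of them, say $v$, has $l$ of the others on its left, then $v-lt\ge0$ and $v+(k-1-l)t\le1$. Hence $N_t(v)\ge k$, and $H(w)\ge\sum_iw_i^2-1/k\ge0$.

Now apply $H\ge0$ with equal weights to $n$ conditionally independent draws from $\mu$. Taking expectations and using (2) gives
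$$\frac1n+\frac{n-1}n\,\mathbb P(Z<t)\ge t.$$
Let $n\to\infty$. Equality for $L_t$ follows from (2). ∎

This determines the lower envelope of $\phi$ for every diagonal mass.

**Corollary 2.2.** *For all $p,t\in[0,1]$, we have $\inf\{\phi(t):\phi(0)=p\}=\max\{p,t\}$.*

*Proof.* The lower bound follows from Theorem 2.1 and monotonicity. The case $t=1$ is trivial, and for $t<p$ the bound is attained by $L_p$.

Let $p\le t<1$, and take $n$ so large that $j=\lceil nt\rceil+1\le n$. Consider the predictor $\lfloor nV\rfloor\bmod j$, for which $\phi(0)=0$. Each of the $j$ residue classes contributes $1/n$ to $\mathbb P(\lfloor nV\rfloor=\lfloor nV'\rfloor)$. Outside this event $Z>(j-1)/n\ge t$, so $\phi(t)\le j/n$.

The model $L_{j/n}$ has $\phi(0)=\phi(t)=j/n>p$. A mixture of the two models therefore has $\phi(0)=p$ and $\phi(t)\le j/n$. Finally, $j/n\to t$. ∎

### 2.2 Bounds for $\kappa$

We now construct the models that minimize $\kappa$. Fix $r>0$ and $b\ge0$, and put
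$$T=\Big(1+\frac\pi2\Big)r+2b,\qquad \tau=1-b-\frac\pi4r,\qquad \lambda=\tau-r. \tag{3}$$
Define a continuous non-decreasing map $\theta:[0,T]\to[0,\pi/2]$ by
$$u=r(\theta+\sin^2\theta)+2b\varepsilon.$$
Here $\varepsilon=0$ for $\theta<\pi/4$ and $\varepsilon=1$ for $\theta>\pi/4$, while $\varepsilon$ runs through $[0,1]$ at $\theta=\pi/4$. Thus $\theta$ pauses at $\pi/4$ for a time $2b$. Outside the pause, $du=r(\sin\theta+\cos\theta)^2d\theta$. Set
$$w(u)=\frac{\sin\theta}{\sin\theta+\cos\theta},\qquad x(u)=\int_0^uw,\qquad y(u)=1-\int_u^T(1-w),$$
$$\nu_u=w(u)\,\delta_{x(u)}+(1-w(u))\,\delta_{y(u)}.$$
Both $x$ and $y$ are strictly increasing.

**Lemma 2.3.** *We have $x(u)=1-y(T-u)$, and $\int_0^T\nu_u\,du$ is the sum of the Lebesgue measures on $[0,T/2]$ and on $[1-T/2,1]$. Moreover,*
$$y-x=\lambda+\frac r2(\sin\theta+\cos\theta)^2\le\tau, \tag{4}$$
$$\int_0^T2w(1-w)\,du=r+b,\qquad\int_0^T2w(1-w)(y-x)\,du=\tau(r+b)-\frac{4-\pi}8r^2. \tag{5}$$

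*Proof.* From $\theta(T-u)=\pi/2-\theta(u)$ we get $w(T-u)=1-w(u)$. This gives the symmetry, as well as $x(T)=T/2$ and $y(0)=1-T/2$. The claim on $\int\nu_u\,du$ then follows from $dx=w\,du$ and $dy=(1-w)\,du$.

The two sides of the identity in (4) equal $1-T/2$ at $u=0$. Both have derivative $(\cos\theta-\sin\theta)/(\sin\theta+\cos\theta)$, so they agree. The bound in (4) holds because $\tau=\lambda+r$.

Outside the pause, $2w(1-w)\,du=r\sin2\theta\,d\theta$ and $\tau-(y-x)=\frac r2(1-\sin2\theta)$. During the pause, $w=1/2$ and $y-x=\tau$. Integration gives (5). ∎

For $T\le1$ we define the *two-branch model* $B_{r,b}$ as follows. With $U$ uniform on $[0,1]$, let $\mu=\nu_U$ if $U\le T$, and $\mu=\delta_{U-T/2}$ otherwise. By Lemma 2.3 this is a model, and it satisfies
$$\phi(0)=1-r-b,\qquad Z\le\tau,\qquad \mathbb EZ=\tau(r+b)-\frac{4-\pi}8r^2. \tag{6}$$
Its optimality will be certified by the non-decreasing function $\sigma:[0,1]\to[-1,1]$ given by
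$$\sigma(x(u))=-\cos\theta(u),\qquad\sigma(y(u))=\sin\theta(u),\qquad\sigma=0\ \text{ on }[T/2,1-T/2].$$
Note that $\sigma(1-v)=-\sigma(v)$, and that $\int\sigma\,d\mu=0$ for every realization $\mu$ of $B_{r,b}$.

**Lemma 2.4.** *Let $T\le1$. For $0\le v<v'\le1$,*
$$\min\{v'-v,\tau\}\le\lambda+\frac r2\big(\sigma(v')-\sigma(v)\big)^2. \tag{7}$$
*If $b=0$, the left side can be replaced by $v'-v$. Equality then holds only if $(v,v')=(x(u),y(u))$ for some $u$.*

*Proof.* Let $A(\alpha)=\int_0^\alpha\sqrt{1-z^2}\,dz$. We use the following case of Young's inequality: for $\alpha,\beta\in[0,1]$,
$$A(\alpha)+A(\beta)\le\frac\pi4+\alpha\beta,\qquad\text{with equality only if }\alpha^2+\beta^2=1. \tag{8}$$
Indeed, $A(\alpha)$ and $A(\beta)$ are the areas of the parts $\{z_1\le\alpha\}$ and $\{z_2\le\beta\}$ of the unit quarter disc. Their union has area at most $\pi/4$, with equality only if $\alpha^2+\beta^2\ge1$. Their intersection has area at most $\alpha\beta$, with equality only if $\alpha^2+\beta^2\le1$.

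With $\beta=\sin\theta$, we have $dy=r(\beta+\sqrt{1-\beta^2})\,d\beta$ outside the pause, and $y$ increases by $b$ during the pause. Together with the symmetry, this gives
$$\begin{aligned}
\sigma(v')=\beta\ge0&\ \Longrightarrow\ v'\le1-\tfrac T2+r\big(\tfrac12\beta^2+A(\beta)\big)+b\,\mathbf 1_{\{\beta\ge1/\sqrt2\}},\\
\sigma(v)=-\alpha\le0&\ \Longrightarrow\ v\ge\tfrac T2-r\big(\tfrac12\alpha^2+A(\alpha)\big)-b\,\mathbf 1_{\{\alpha\ge1/\sqrt2\}}.
\end{aligned}\tag{9}$$
By (3) we also have
$$\lambda=1-T+b+\frac\pi4r. \tag{10}$$

We first treat the case $\sigma(v)=-\alpha\le0\le\beta=\sigma(v')$. If $b>0$ and $\alpha,\beta\ge1/\sqrt2$, the right side of (7) is at least $\lambda+r=\tau$. Otherwise (9) and (10) give
$$v'-v\le\lambda+\frac r2(\alpha+\beta)^2+r\Big(A(\alpha)+A(\beta)-\alpha\beta-\frac\pi4\Big),$$
and (8) applies. For $b=0$, equality requires $(\alpha,\beta)=(\cos\theta(u),\sin\theta(u))$ for some $u$, together with equality in (9). This means $(v,v')=(x(u),y(u))$.

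Next let $0<\alpha=\sigma(v)\le\beta=\sigma(v')$. The formula for $dy$ gives
$$v'-v\le b+r\big(\tfrac12(\beta^2-\alpha^2)+A(\beta)-A(\alpha)\big).$$
Since $A(\alpha)\ge\alpha-\alpha^2/2>\alpha(\beta-\alpha)$, we obtain
$$v'-v-\frac r2(\beta-\alpha)^2\le b+r\big(\alpha(\beta-\alpha)-A(\alpha)+A(\beta)\big)<b+\frac\pi4r\le\lambda.$$
The last step uses (10) and $T\le1$. The case of two negative values of $\sigma$ is symmetric. ∎

Integrating this inequality yields the lower envelope of $\kappa$.

**Theorem 2.5.** *Let $p,t\in[0,1]$ and $s=\min\{t,\,1-\frac\pi4(1-p)\}$. If $p\ge p_0$ or $t\le p$, then*
$$\min\{\kappa(t):\phi(0)=p\}=1-3(1-p)s+\frac6{4-\pi}(s-p)_+^2 .$$
*In particular, $m(p)=g(p)$ for $p\ge p_0$.*

*Proof.* The case $t=0$ is trivial. If $0<t\le p$, then $\mathbb E\min\{Z,t\}\le(1-p)t$, with equality for $L_p$.

Let $t>p\ge p_0$, and choose
$$r=\frac{4(s-p)}{4-\pi}\in(0,1-p],\qquad b=1-p-r.$$
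Then $\tau=s$ and $T\le(1+\pi/2)(1-p)\le1$. Consider any model with $\phi(0)=p$. We apply (7) on the event $\{V\ne V'\}$ and use $\mathbb E[\sigma(V)\sigma(V')]=\mathbb E(\int\sigma\,d\mu)^2$. This gives
$$\mathbb E\min\{Z,t\}\le\lambda(1-p)+r\int_0^1\sigma^2-r\,\mathbb E\Big(\int\sigma\,d\mu\Big)^2. \tag{11}$$
If $t>s$, then $b=0$, and here we use the second part of Lemma 2.4.

The last term of (11) is never positive. For $B_{r,b}$ it vanishes, and (11) is an equality by (4). Hence $B_{r,b}$ maximizes $\mathbb E\min\{Z,t\}$ among models with $\phi(0)=p$. By (6) the maximum is $(1-p)s-2(s-p)^2/(4-\pi)$, which proves the formula. For $t=1$ it reduces to $g(p)$. ∎

## 3 Approximation

For $p<p_0$ the two branches no longer fit side by side into $[0,1]$. In this range we use a representation of $\xi$ by conditional midranks. Let
$$S=\mu(\{V\}),\qquad R=\mu([0,V))+\tfrac12S.$$
Then $\mathbb ES=\phi(0)$ and $S/2\le R\le1-S/2$.

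**Lemma 3.1.** *Every model satisfies*
$$\xi=4-12\,\mathbb E[VR]=\tfrac12\,\mathbb ES^2+6\,\mathbb E(V-R)^2 .$$

*Proof.* Let $U$ be an independent uniform variable. The distributional transform $R+(U-\frac12)S$ is uniform given $\mu$; see [15]. Hence $\mathbb ER=1/2$ and $\mathbb ER^2+\mathbb ES^2/12=1/3$. By exchangeability,
$$\mathbb EZ=2\,\mathbb E[V\operatorname{sgn}(V-V')]=2\,\mathbb E[V(2R-1)]=4\,\mathbb E[VR]-1 .$$
With (1), this is the first identity. Expanding the square and using $\mathbb EV^2=1/3$ gives the second. ∎

The first summand alone gives $\xi\ge\phi(0)^2/2$. Taking the endpoints of $[0,1]$ into account leads to a much narrower enclosure.

**Theorem 3.2.** *For all $p,\ell\in[0,1]$,*
$$m(p)\ge\ell p-\frac{\ell^2}2+\frac{\ell^3}8. \tag{12}$$
*If $p=\ell-\ell^2/3$, then*
$$\frac{\ell^2}2-\frac5{24}\ell^3\le m(p)\le\frac{\ell^2}2-\frac15\ell^3. \tag{13}$$
*In particular, as $p\downarrow0$,*
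$$\frac{p^2}2+\frac{p^3}8\le m(p)\le\frac{p^2}2+\frac{2p^3}{15}+O(p^4).$$

*Proof.* Put $\Delta=\frac12(S-\ell)^2+6(V-R)^2$. By Lemma 3.1,
$$\xi=\ell\,\phi(0)-\frac{\ell^2}2+\mathbb E\Delta. \tag{14}$$

We first prove the lower bounds. On $\{V<\ell/2\}$, the inequality $R\ge S/2$ and the Cauchy–Schwarz inequality give
$$\Big(\frac\ell2-V\Big)^2\le\Big(\frac{\ell-S}2+R-V\Big)^2\le\Big(\frac12+\frac16\Big)\Delta .$$
On the disjoint event $\{V>1-\ell/2\}$, the same bound holds with $1-V$ and $1-R$ in place of $V$ and $R$. Therefore
$$\mathbb E\Delta\ge3\int_0^{\ell/2}\Big(\frac\ell2-v\Big)^2dv=\frac{\ell^3}8.$$
This proves (12) and the left half of (13).

For the upper bound we round to a randomly shifted grid, as in dithered quantization. Let $\ell>0$, let $X$ be uniform on $[0,1]$, and cut $[0,1]$ at the points of $\ell(X+\mathbb Z)$. Given $X$, choose a cell with probability equal to its length, and let $Y$ be its midpoint.

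The first cell has length $\ell X$, the length of the last cell is also uniform on $[0,\ell]$, and all other cells have length $\ell$. The midpoints of these inner cells have intensity $1/\ell$ on $[\ell/2,1-\ell/2]$. Consequently
$$F_Y(z)=\frac{2z^2}\ell\ \text{ on }[0,\ell/2],\qquad F_Y(z)=z\ \text{ on }[\ell/2,1-\ell/2],\qquad F_Y(1-z)=1-F_Y(z).$$
So $F_Y$ is continuous and strictly increasing on $[0,1]$. It follows that $R=Y$ and that $S$ is the length of the chosen cell.

On inner cells, $S=\ell$ and $\Delta=0$. On the first cell, $(S,R,V)=(\ell X,\ell X/2,\ell X^2/2)$, and the last cell is symmetric. Hence
$$\phi(0)=\ell-2\ell^2\int_0^1z(1-z)\,dz=\ell-\frac{\ell^2}3,$$
$$\mathbb E\Delta=2\ell^3\int_0^1z\Big(\frac12(1-z)^2+\frac32z^2(1-z)^2\Big)dz=\frac{2\ell^3}{15}.$$
Now (14) gives the right half of (13). For the last assertion, take $\ell=p$ in (12), and insert $\ell=p+p^2/3+O(p^3)$ in (13). ∎

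Every $p\le p_0$ corresponds to some $\ell<6/7$. On this range the two sides of (13) differ by less than $0.0053$, and their ratio is less than $46/45$.

The remaining gap can be made arbitrarily small by a finite computation. For $n\in\mathbb N$, consider arrays $f_{ij}\ge0$, indexed by $0\le i<j\le n$, such that
$$\sum_{i<k\le j}f_{ij}=1\quad(k=1,\dots,n),\qquad\sum_{i<j}f_{ij}(j-i)^2\ge pn^2. \tag{15}$$
Let $m_n(p)$ be the minimum, subject to (15), of
$$Q(f)=1-\frac3{2n^3}\sum_{i<j}\sum_{k<l}f_{ij}f_{kl}\,(j-i)(l-k)\,|i+j-k-l| .$$

**Theorem 3.3.** *The function $Q$ is convex on the set (15). For all $p\in[0,1]$ and $n\in\mathbb N$,*
$$m_n(p)-\frac3{2n^2}\le m(p)\le m_n(p).$$

*Proof.* A feasible array defines a law for $(R,S)$, with mass $f_{ij}(j-i)/n$ at $\big(\frac{i+j}{2n},\frac{j-i}n\big)$. Under this law $\mathbb ER=1/2$ and $\mathbb ES\ge p$. If $R^*$ is an independent copy of $R$, then
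$$Q(f)=1-3\,\mathbb E|R-R^*|=1-6\int_0^1F_R(1-F_R)=4-12\int_0^1uF_R^{-1}(u)\,du .$$
The middle integral shows that $Q$ is convex. By the rearrangement inequality, the last one shows that
$$Q(f)\le4-12\,\mathbb E[VR] \tag{16}$$
for every coupling of $R$ with a uniform variable $V$. Equality holds for the comonotone coupling.

We first show $m\le m_n$. Subtracting consecutive equations in (15) shows that $f$ is a unit flow from $0$ to $n$. It therefore decomposes into paths. That is, there is a random partition of $[0,1]$ which contains the cell $[i/n,j/n)$ with probability $f_{ij}$.

Choose a cell with probability equal to its length $S$, and let $R$ be its midpoint. With an independent uniform variable $U$, put $V=(1-U)F_R(R-)+UF_R(R)$. Then $V$ is uniform and comonotone with $R$. Take the partition together with $U$ as predictor. Given the predictor, $V$ is a strictly increasing function of $R$, so $R$ and $S$ are the variables of Lemma 3.1. Thus $\xi=Q(f)$ and $\phi(0)\ge p$. As $m$ is non-decreasing, $m(p)\le Q(f)$.

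Conversely, take a model with $\phi(0)=p$, and let $F$ be the distribution function of $\mu$. With $U$ independent and uniform on $[0,1)$, put $\tilde F=\lfloor nF+U\rfloor/n$. Given $F$, the variable $\tilde F(v)$ has mean $F(v)$ and variance at most $1/(4n^2)$. So $\tilde F$ defines a model. Since (1) can be written as $\xi=6\,\mathbb E\int_0^1F^2-2$, its coefficient satisfies $\tilde\xi\le\xi+3/(2n^2)$. Jensen's inequality, applied to each atom of $\mu$, shows that its diagonal mass is at least $p$.

Let $f_{ij}$ be the probability that $\tilde F$ has a jump from $i/n$ to $j/n$. This array satisfies (15) and describes the law of $(R,S)$ in the new model. By (16) and Lemma 3.1, $m_n(p)\le Q(f)\le\tilde\xi$. ∎

## 4 Examples

**Example 4.1 (The level $\xi=1/4$).** Since $g(p_0)<1/4$, Theorem 1.1 settles the question raised by the three copulas in [10]. The diagonal masses compatible with $\xi=1/4$ are exactly
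$$0\le\phi(0)\le\frac{\pi+\sqrt{8-2\pi}}{4+\pi}\approx0.6234 .$$
Conversely, the diagonal masses $1/5$ and $1/2$ of the Marshall–Olkin and Jump copulas used there require much less dependence. By (13),
$$0.0211\le m(1/5)\le0.0213,\qquad0.1478\le m(1/2)\le0.15 .$$

**Example 4.2 (Small diagonal mass).** All Jump copulas in [10] satisfy $\xi=\phi(0)^2$. By Theorem 3.2, this is asymptotically twice the minimum. For the wine-quality data, [10] reports a near-diagonal mass of about $0.09$ and a coefficient of about $0.43$. A population value $\phi(0)=0.09$ forces only $\xi\ge m(0.09)\approx0.00415$.

## Conclusion

Ties in the Markov product force a definite amount of dependence. This amount is $\phi(0)^2/2$ to leading order for small diagonal mass, and it equals $g(\phi(0))$ precisely when $\phi(0)\ge\pi/(\pi+2)$. In that range the lower envelope of $\kappa$ is explicit as well. The lower envelope of $\phi$ is explicit for every diagonal mass.

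Two points remain open. We have no closed formula for $m(p)$ when $0<p<p_0$, and Theorem 2.5 does not cover $\kappa(t)$ when $p<\min\{t,p_0\}$.

## A Proofs and additional results

### Proof of Theorem 1.1

**(i)** The function $m$ is convex and vanishes at $0$. It is positive elsewhere by (12) with $\ell=p$. Hence it is strictly increasing.

The laws of models form a weakly compact set. On this set $\xi$ is continuous, and $\phi(0)$ is upper semicontinuous because the diagonal is closed. So $\xi$ attains its minimum on $\{\phi(0)\ge p\}$. Since $m$ is strictly increasing, a minimizer has $\phi(0)=p$. Thus $m(p)$ is attained.

By (1), $\xi=1$ if and only if $\phi(0)=1$. For $p<1$, mix perfect dependence, with weight $p$, and the model with predictor $\lfloor nV\rfloor$. This gives $\phi(0)=p$ and $\xi=1-(1-p)/n$. Mixing with a minimizer yields every value in $[m(p),1)$.

**(ii)** The value was found in Theorem 2.5, and uniqueness is trivial for $p=1$. Let $p_0\le p<1$, put $r=1-p$ and $b=0$, and let $\mu$ be a minimizer. Then (11), with $t=1$, is an equality and its last term vanishes.

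Consequently $\int\sigma\,d\mu=0$ almost surely. Moreover, by Lemma 2.4, $\mu\otimes\mu$-almost every pair $v<v'$ lies on the compact curve $\{(x(u),y(u)):0\le u\le T\}$. So every pair $v<v'$ of support points of $\mu$ lies on this curve. Since $x$ is injective, the support has at most two points.

If there is one point, it is a zero of $\sigma$ and lies in $[T/2,1-T/2]$. If there are two, the condition $\int\sigma\,d\mu=0$ forces $\mu=\nu_u$ with $0<u<T$. Let $\rho$ be the sub-probability law of this $u$. On $(0,T/2)$, the marginal condition on $\mathbb E\mu$ reads $w\,d\rho=w\,du$. Hence $\rho$ is Lebesgue measure on $(0,T)$. On $[T/2,1-T/2]$, the same condition determines the law of the point masses. Thus $\mu$ has the law of $B_{1-p,0}$.

**(iii)** For $\lambda\ge0$ and a non-zero finite measure $\nu$ of total mass $|\nu|$, let
$$J(\nu)=\frac1{|\nu|}\iint_{v\ne v'}\big(|v-v'|-\lambda\big)\,d\nu\,d\nu .$$
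This functional is positively homogeneous of degree one. Every model satisfies
$$\mathbb EJ(\mu)=\frac{1-\xi}3-\lambda\,(1-\phi(0)). \tag{17}$$
Let $J^*(\lambda)$ be the supremum of (17) over all models. Any decomposition $\int\eta_i\,d\rho(i)$ of Lebesgue measure on $[0,1]$ into finite measures gives a model, by choosing $\eta_i/|\eta_i|$ with probability $|\eta_i|\,d\rho(i)$. For this model, (17) equals $\int J(\eta_i)\,d\rho(i)$.

Put $\lambda_0=g'(p_0)/3=\pi/(2\pi+4)$. We claim that
$$J^*(\lambda)\ge\frac{2(1-\lambda)^2}{4+\pi}\quad\text{for }0\le\lambda\le\lambda_0,\quad\text{strictly if }\lambda<\lambda_0. \tag{18}$$
Take $b=0$ and $r=4(1-\lambda)/(4+\pi)$, in accordance with (3). By (5), $\int_0^TJ(\nu_u)\,du$ equals the right side of (18). If $\lambda=\lambda_0$, then $T=1$ and the claim follows.

If $\lambda<\lambda_0$, then $1<T<2$. The measures $\nu_u$ now cover the interval $O=(1-T/2,T/2)$ twice and the rest of $[0,1]$ once. By (4) and symmetry, $y(T/2)=1-x(T/2)=1-\pi r/8$. This exceeds $T/2$, because $r\le4/(4+\pi)<8/(4+3\pi)$. Hence the sets $y^{-1}(O)\subset(0,T/2)$ and $x^{-1}(O)\subset(T/2,T)$ are disjoint.

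Substitute $z=y(u)$ on the first set and $z=x(u)$ on the second. Then $\nu_u\,du$ becomes, respectively,
$$(\delta_z+a\,\delta_{z-D})\,dz\qquad\text{and}\qquad(\delta_z+a'\delta_{z+D'})\,dz,\qquad z\in O,$$
where $a,a'>0$ and $D,D'>\lambda$ depend on $z$. Replace these two measures by the single measure
$$\eta_z=a\,\delta_{z-D}+\delta_z+a'\delta_{z+D'}.$$
This removes exactly the second copy of Lebesgue measure on $O$, so we obtain a model. Since $\lambda\ge0$ and $(1+a)(1+a')>1+a+a'$,
$$J(\eta_z)\ge\frac{2a(1+a')(D-\lambda)+2a'(1+a)(D'-\lambda)}{1+a+a'}>\frac{2a(D-\lambda)}{1+a}+\frac{2a'(D'-\lambda)}{1+a'} .$$
The right side is the sum of the values of $J$ on the two replaced measures. This proves (18).

Now let $0<p<p_0$ and $q=1-p$, and let $3\lambda$ be a subgradient of $m$ at $p$. By (i) and (ii), $0\le\lambda\le\lambda_0$. By (17) and (18),
$$\frac{1-m(p)}3-\lambda q=J^*(\lambda)\ge\frac{2(1-\lambda)^2}{4+\pi}\ge(1-\lambda)q-\frac{4+\pi}8q^2=\frac{1-g(p)}3-\lambda q .$$
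The first inequality is strict if $\lambda<\lambda_0$. The second is strict if $\lambda=\lambda_0$, because $q\ne1-p_0$. Thus $m(p)<g(p)$. Finally, $m(0)=0<g(0)$.

**(iv)** The function $p-m(p)$ is concave. On $[p_0,1]$ it equals $2q-\frac{3(4+\pi)}8q^2$, where $q=1-p$. This expression is maximal at $q=8/(3(4+\pi))$, which is smaller than $1-p_0$ because $\pi<4$. By concavity this is the global maximum, and its value is $8/(3(4+\pi))$. The second inequality and its sharpness follow from Theorem 3.2. ∎

### Structure of the minimizers

For every positive diagonal mass, a least dependent response is a finitely many-valued function of the predictor.

**Proposition A.1.** *Let $0<p<1$. If a model has $\phi(0)=p$ and $\xi=m(p)$, then almost surely $\mu$ is supported on at most $1+6/p$ points.*

*Proof.* Let $3\lambda$ be a subgradient of $m$ at $p$. Then $3\lambda\ge m(p)/p\ge p/2$, and the model maximizes (17). Let $I$ be an interval of length less than $\lambda$. Whenever $\mu(I)>0$, replace the restriction of $\mu$ to $I$ by $\mu(I)\delta_\zeta$, where $\zeta$ is drawn from $\mu(\cdot\mid I)$. The result is again a model.

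Pairs with at most one point in $I$ keep their expected contribution to $J$. The contribution of $I\times I$ becomes zero, whereas before it was negative unless $\mathbb P(V\neq V',\ V,V'\in I)=0$. By maximality this probability vanishes.

Letting $I$ run through the intervals with rational endpoints gives $\mathbb P(0<Z<\lambda)=0$. Hence, almost surely, distinct support points of $\mu$ are at distance at least $\lambda\ge p/6$. ∎
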